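\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ch}{\operatorname{Ch}}

\title{Guardian Retention for Top-$K$ Queueing Control:\\
A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Nozohour Yazdi and Zhao that bounds the failure
probability of Top-$K$ coarse-to-fine search on a queue that is never reset,
and give a shorter proof under the same hypotheses. Every failure of the
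search, whether at a pruning step or in the final recommendation, exhibits
two actions ranked in the wrong order across a definite gap. Such a pair
forces an explicit nonnegative score to be at least one. The theorem is the
expectation of this pathwise inequality.

The resulting bound is stronger than the original: its variance term is
halved, and its boundary term is divided by the number of candidate actions.
We also verify the hypotheses for the $M/M/1$ workload model by a
one-arrival calculation that needs no stochastic calculus.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An operator who compares prices or capacities on a running queue cannot
restart the system between trials. Each trial begins with the backlog left
by the previous one, and a fine grid holds too many candidates to try them
all at length. Nozohour Yazdi and Zhao \cite{NZ} address this by direct
sample-average approximation (SAA). They estimate the cost rate of an action
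by total cost over total operating time, keep the $K$ best actions of a
coarse grid, and refine only those.

Two features complicate the analysis. The data are dependent and adaptively
collected, and a pruning error can be permanent. Call an action a
\emph{guardian} if refining it can lead to an optimizer of the finest grid.
The main guarantee for the algorithm, \cite[Theorem~4.3]{NZ}, bounds the
probability of losing all guardians and the probability of a poor final
recommendation. Its proof first derives a tail bound for the largest
estimation error \cite[Lemma~4.2]{NZ}, and then follows that error through
empirical order statistics.

We take a shorter route, on which both arrows are deterministic:
\[
\boxed{\text{the search fails}
\;\longrightarrow\;\text{one pair is misranked}
\;\longrightarrow\;\text{a score is at least }1.}
\]
Probability enters only in computing the mean of the score. There are three
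contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item We prove every assertion of \cite[Theorem~4.3]{NZ}, with a smaller
bound and without using any result of that paper. The whole argument is
Lemma~\ref{lem:score} and the proof of Theorem~\ref{thm:main}.
\item The same lemma shows that consistency can be checked on the runs that
rank by true cost, without auditing all guardian-preserving active sets
(Corollary~\ref{cor:exact}).
\item We give an elementary verification of the hypotheses for the $M/M/1$
workload model of \cite{NZ} (Proposition~\ref{prop:mm1}).
\end{enumerate}

\subsection{Related literature and positioning}

The closest work is \cite{NZ}, which contains the only earlier proof that we
know. The model, algorithm, hypotheses and guardian margins are theirs. We
also keep two ingredients of their proof: bias terms telescope within a
block, and martingale variances add over cycles because each cycle serves
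one action. The underlying splitting into a martingale and boundary terms is
classical \cite{Gordin,GlynnMeyn}.

Reducing a wrong elimination to a misranked pair is a standard step in
best-arm identification, used for instance by Audibert, Bubeck, and Munos
\cite{ABM} for Successive Rejects. Measuring a ranking by its largest
inverted gap is the error criterion of Ajtai, Feldman, Hassidim, and Nelson
\cite{AFHN}. For the practice of deriving martingale bounds from pathwise
inequalities, see Acciaio et al.\ \cite{ABPST}. Recent analyses of noisy beam
search \cite{DHCZ,HHCCL} study a similar pruning rule, but with independent
samples and no inherited state. In the $M/M/1$ calculation we square the
Lindley recursion, as Kingman did \cite{Kingman}; Glynn \cite{Glynn} treats
Poisson's equation for the $M/G/1$ queue. Our contribution is the shorter
argument assembled from these known devices.

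Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the
search. Section~\ref{sec:theory} contains the proofs, and
Section~\ref{sec:discussion} compares them with the original ones.

\section{The Persistent Queue and Its Bias Representation}
\label{sec:model}

Let $\cU$ be a finite set of actions, and let $f(a)\in\mathbb R$ be the
steady-state cost rate of $a\in\cU$. Cycle $t=1,2,\ldots$ runs one action
$a_t$ until $D$ designated events have occurred. It starts in state
$X_{t-1}$, lasts for a time $T_t\in(0,\infty)$, costs $G_t$, and ends in
state $X_t$. These quantities are adapted to a filtration
$\{\cH_t\}_{t\ge0}$, and $a_t$ is $\cH_{t-1}$-measurable.

The standing hypothesis of the finite-sample theory in
\cite[Section~4.3]{NZ} is that, for some measurable bias functions $g_a$,
\begin{equation}
G_t-f(a_t)T_t=g_{a_t}(X_{t-1})-g_{a_t}(X_t)+U_t,
\qquad \E[U_t\mid\cH_{t-1}]=0.
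\label{eq:representation}
\end{equation}
We assume the same. Their theorem concerns one sampling schedule at a time,
so we omit their schedule index $N$.

\section{The Top-$K$ Coarse-to-Fine Procedure}
\label{sec:algorithm}

Fix nonempty grids $\cU_0,\ldots,\cU_L$ with union $\cU$. For $\ell<L$, each
$a\in\cU_\ell$ has a nonempty set of children
$\Ch_\ell(a)\subseteq\cU_{\ell+1}$, and
$\Ch_\ell(R):=\bigcup_{a\in R}\Ch_\ell(a)$. Fix integer sampling targets
$1\le m_0\le\cdots\le m_L$ and retention counts $K_\ell\ge1$, and put
$k_\ell(A):=\min\{K_\ell,|A|\}$. The first active set is $A_0=\cU_0$, and
stage $\ell$ proceeds as follows.

\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=2.2cm]
\item Run each $a\in A_\ell$ for consecutive cycles until it has received
$m_\ell$ cycles in total, counting earlier stages. Let $\sigma_\ell$ be the
number of cycles completed when the stage ends.
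\item Let $n_\ell(a)$, $S_\ell(a)$ and $C_\ell(a)$ be the number, total
duration and total cost of the cycles $t\le\sigma_\ell$ with $a_t=a$. Sort
$A_\ell$ by increasing $\widehat f_\ell(a):=C_\ell(a)/S_\ell(a)$, with any
fixed rule for ties.
\item If $\ell<L$, let $R_\ell$ consist of the first $k_\ell(A_\ell)$
actions and set $A_{\ell+1}:=\Ch_\ell(R_\ell)$. If $\ell=L$, return a
minimizer $\widehat a$ of $\widehat f_L$ on $A_L$.
\end{enumerate}
The target is the master-grid minimum $f_L^*:=\min_{a\in\cU_L}f(a)$.

\section{Theoretical Guarantees}
\label{sec:theory}

Lemma~\ref{lem:score} controls one ranking by a score, and
Theorem~\ref{thm:main} deduces guardian retention. The results after the
theorem are not needed for its proof.

\subsection{A pathwise score for one ranking}

The following are the hypotheses (S1)--(S5) of \cite{NZ}. All constants are
finite and deterministic.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
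\item $\sigma_\ell$ is a stopping time bounded by an integer $r_\ell$.
\item $n_\ell(a)\ge m_\ell$ for $a\in A_\ell$. For each action, its cycles up
to $\sigma_\ell$ form at most $j_\ell$ maximal intervals $[u,v]$, called
blocks. Their boundaries $u-1$ and $v$ always lie in a deterministic set
$\mathcal B_\ell\subseteq\{0,\ldots,r_\ell\}$ with
$|\mathcal B_\ell|\le\Lambda_\ell$.
\item $\E[\cV(X_t)\mid\cH_{t-1}]\le\rho\cV(X_{t-1})+b$ and
$\E\cV(X_0)\le v_0$, where $\cV\ge1$, $0<\rho<1$ and $b\ge0$.
\item $|g_a|^q\le\kappa_g\cV$ for all $a\in\cU$, where $q\ge1$.
\item $\E[U_t^2\mid\cH_{t-1}]\le\kappa_U\cV(X_{t-1})$.
\end{enumerate}
Put $\bar v:=\max\{v_0,b/(1-\rho)\}$. Since $\rho\bar v+b\le\bar v$,
induction in (S3), followed by (S5), gives
\begin{equation}
\E\cV(X_t)\le\bar v,\qquad \E U_t^2\le\kappa_U\bar v.
\label{eq:moments}
\end{equation}
Choose $c_\ell>0$. Let $\mathcal E_\ell$ be the event that
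$S_\ell(a)<c_\ell n_\ell(a)$ for some $a\in A_\ell$, and put
$\eta_\ell:=\Prob(\mathcal E_\ell)$.

We measure the stage-$\ell$ ranking by its \emph{largest inversion}
\[
\iota_\ell:=\max\{f(a)-f(a'):\ a,a'\in A_\ell,\
\widehat f_\ell(a)\le\widehat f_\ell(a')\}.
\]
Clearly $0\le\iota_\ell\le2e_\ell$, where
$e_\ell:=\max_{a\in A_\ell}|\widehat f_\ell(a)-f(a)|$. Let
$Z_t\in\mathbb R^{\cU}$ have coordinates
$Z_t(a):=\sum_{s=1}^t\one\{a_s=a\}U_s$, and write $\|\cdot\|$ for the
Euclidean norm. For $\varepsilon>0$, define the \emph{score}
\begin{equation}
\Phi_\ell(\varepsilon):=\one_{\mathcal E_\ell}
+\frac{2\|Z_{\sigma_\ell}\|^2}{(\varepsilon c_\ell m_\ell)^2}
+\Bigl(\frac{4j_\ell}{\varepsilon c_\ell m_\ell}\Bigr)^q
\kappa_g\sum_{s\in\mathcal B_\ell}\cV(X_s).
\label{eq:score}
\end{equation}

\begin{lemma}[The score dominates inversions]
\label{lem:score}
Under \eqref{eq:representation} and \textnormal{(S1)--(S5)}, we have
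$\one\{\iota_\ell\ge2\varepsilon\}\le\Phi_\ell(\varepsilon)$ almost surely,
and
\begin{equation}
\E\Phi_\ell(\varepsilon)\le B_\ell^\circ(\varepsilon):=
\eta_\ell+\frac{2\kappa_U\bar v\,r_\ell}{(\varepsilon c_\ell m_\ell)^2}
+\Lambda_\ell\kappa_g\bar v
\Bigl(\frac{4j_\ell}{\varepsilon c_\ell m_\ell}\Bigr)^q.
\label{eq:bound}
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $\ell$, put $x=\varepsilon cm$, and suppose that
$\Phi(\varepsilon)<1$. Each term of \eqref{eq:score} is then below one. Thus
$S(a)\ge cm$ for active $a$, $\sqrt2\,\|Z_\sigma\|<x$, and, by (S4),
$|g_a(X_s)|<x/(4j)$ for all $a$ and all $s\in\mathcal B$. Summing
\eqref{eq:representation} over the at most $j$ blocks $[u,v]$ of $a$ gives
\begin{equation}
|C(a)-f(a)S(a)|
=\Bigl|Z_\sigma(a)+\sum_{[u,v]}\{g_a(X_{u-1})-g_a(X_v)\}\Bigr|
\le|Z_\sigma(a)|+\frac x2.
\label{eq:telescope}
\end{equation}
Hence distinct active actions with $\widehat f(a)\le\widehat f(a')$ satisfy
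\[
f(a)-f(a')\le\frac{|Z_\sigma(a)|+|Z_\sigma(a')|+x}{cm}
\le\frac{\sqrt2\,\|Z_\sigma\|+x}{cm}<2\varepsilon,
\]
which proves the first claim.

Cycle $t$ changes only coordinate $a_t$ of $Z$, so
\begin{equation}
\E\|Z_\sigma\|^2
=\sum_{t=1}^r\E\bigl[\one\{t\le\sigma\}\{2Z_{t-1}(a_t)U_t+U_t^2\}\bigr]
\le\sum_{t=1}^r\E U_t^2.
\label{eq:energy}
\end{equation}
The cross terms vanish because $\one\{t\le\sigma\}Z_{t-1}(a_t)$ is square
integrable and $\cH_{t-1}$-measurable. Now \eqref{eq:moments} gives
\eqref{eq:bound}.
\end{proof}

\subsection{Top-$K$ guardian retention}

Define the sets of guardians backwards by
\[
\Gamma_L:=\operatorname*{argmin}_{a\in\cU_L}f(a),\qquad
\Gamma_\ell:=\{a\in\cU_\ell:\Ch_\ell(a)\cap\Gamma_{\ell+1}\ne\varnothing\}.
\]
Thus $a\in\Gamma_\ell$ exactly when some level-$L$ descendant of $a$ is
optimal, which is the definition in \cite{NZ}. For $R\subseteq\cU_\ell$,
\begin{equation}
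R\text{ meets }\Gamma_\ell
\quad\Longleftrightarrow\quad
\Ch_\ell(R)\text{ meets }\Gamma_{\ell+1}.
\label{eq:inherit}
\end{equation}
The guardian-preserving active sets are $\mathfrak A_0^+:=\{\cU_0\}$ and
\[
\mathfrak A_{\ell+1}^+:=\{\Ch_\ell(R):\ R\subseteq A\in\mathfrak A_\ell^+,\
|R|=k_\ell(A),\ R\cap\Gamma_\ell\ne\varnothing\}.
\]
If $\Gamma_0\ne\varnothing$, these families are nonempty and each member
contains a guardian, by \eqref{eq:inherit}. For $\ell<L$ and
$A\in\mathfrak A_\ell^+$, let $\nu_\ell(A)$ be the $k_\ell(A)$th smallest of
the costs $f(a)$, $a\in A\setminus\Gamma_\ell$, counted with multiplicity.
Set $\nu_\ell(A)=+\infty$ if there are fewer than $k_\ell(A)$ such actions.
The stage margin is
\[
\underline\Delta_\ell:=\min_{A\in\mathfrak A_\ell^+}
\Bigl\{\nu_\ell(A)-\min_{a\in A\cap\Gamma_\ell}f(a)\Bigr\}.
\]
The stages called \emph{automatic} in \cite{NZ} are those with
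$\underline\Delta_\ell=\infty$. To include them, set
$\Phi_\ell(\infty):=0$ and $B_\ell^\circ(\infty):=0$.

\begin{theorem}[Finite-sample guardian retention]
\label{thm:main}
Suppose that $\Gamma_0\ne\varnothing$ and that $\underline\Delta_\ell>0$ for
all $\ell<L$. Let $F_\ell:=\{A_\ell\cap\Gamma_\ell\ne\varnothing\}$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2em]
\item $F_{\ell+1}\subseteq F_\ell$, and $A_\ell\in\mathfrak A_\ell^+$ on
$F_\ell$.
\item $F_\ell\cap\{e_\ell<\underline\Delta_\ell/2\}\subseteq F_{\ell+1}$. In
particular, $F_{\ell+1}=F_\ell$ at an automatic stage.
\item If \eqref{eq:representation} and \textnormal{(S1)--(S5)} hold at every
stage, then for all $c_0,\ldots,c_L>0$ and $\varepsilon>0$,
\begin{align*}
\Prob(F_L^c)&\le\sum_{\ell<L}B_\ell^\circ(\underline\Delta_\ell/2),\\
\Prob\bigl(f(\widehat a)-f_L^*\ge2\varepsilon\bigr)
&\le\sum_{\ell<L}B_\ell^\circ(\underline\Delta_\ell/2)+B_L^\circ(\varepsilon).
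\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:inherit}, $F_{\ell+1}$ is the event that $R_\ell$ contains a
guardian. Since $R_\ell\subseteq A_\ell$, part (a) follows by induction.

On $F_\ell\setminus F_{\ell+1}$, all $k_\ell(A_\ell)$ retained actions are
nonguardians. The costliest of them costs at least $\nu_\ell(A_\ell)$, yet
it was ranked ahead of the cheapest active guardian. By (a), therefore,
\begin{equation}
\underline\Delta_\ell\le\iota_\ell\le2e_\ell<\infty
\qquad\text{on }F_\ell\setminus F_{\ell+1},
\label{eq:witness}
\end{equation}
which is (b). Likewise $f(\widehat a)-f_L^*\le\iota_L$ on $F_L$, since an
optimizer is then active. As $F_0$ is certain, Lemma~\ref{lem:score} gives
\[
\one_{F_L^c}\le\sum_{\ell<L}\Phi_\ell(\underline\Delta_\ell/2),
\qquad
\one\{f(\widehat a)-f_L^*\ge2\varepsilon\}\le\one_{F_L^c}+\Phi_L(\varepsilon).
\]
Taking expectations proves (c).
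\end{proof}

\begin{remark}[Comparison with the original statement]
\label{rem:original}
Theorem~4.3 of \cite{NZ} asserts \textnormal{(a)--(c)} for the smaller event
$\{f(\widehat a)-f_L^*>2\varepsilon\}$, with $B_\ell^\circ(\varepsilon)$
replaced by
\[
B_\ell(\varepsilon;c_\ell)=\eta_\ell
+\frac{4\kappa_U\bar v\,r_\ell}{(\varepsilon c_\ell m_\ell)^2}
+|\cU|\Lambda_\ell\kappa_g\bar v
\Bigl(\frac{4j_\ell}{\varepsilon c_\ell m_\ell}\Bigr)^q.
\]
Since $B_\ell^\circ\le B_\ell$ term by term, Theorem~\ref{thm:main} contains
it. Their Lemma~4.2, that
$\Prob(e_\ell\ge\varepsilon)\le B_\ell(\varepsilon;c_\ell)$, can also be read
off, without the factor $|\cU|$. Change the coefficient $2$ in
\eqref{eq:score} to $4$. A score below one then gives $\|Z_\sigma\|<x/2$, and
\eqref{eq:telescope} gives $e_\ell<\varepsilon$.
\end{remark}

Call a run \emph{exact} if, at each pruning stage, no retained action has a
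larger true cost than a discarded one, and if $\widehat a$ minimizes $f$ on
$A_L$. Let $\gamma$ be the least positive difference between two values of
$f$ on $\cU$, with $\gamma=1$ if $f$ is constant.

\begin{corollary}[Consistency from exact runs]
\label{cor:exact}
Assume \eqref{eq:representation} and \textnormal{(S1)--(S5)} at every stage,
but no margin condition. The run is exact with probability at least
$1-\sum_{\ell=0}^LB_\ell^\circ(\gamma/2)$. Consequently, if every exact run
returns an optimizer, then $\Prob(\widehat a\in\Gamma_L)\to1$ along any
sequence of schedules for which this sum tends to zero.
\end{corollary}

\begin{proof}
A run that is not exact has $\iota_\ell>0$, and hence $\iota_\ell\ge\gamma$,
at some stage. Its indicator is therefore at most
$\sum_\ell\Phi_\ell(\gamma/2)$. Take expectations.
\end{proof}

\begin{remark}[The condition on exact runs is strictly weaker]
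Under the hypotheses of Theorem~\ref{thm:main}, every exact run succeeds, by
the argument for \eqref{eq:witness}. For a counterexample to the converse,
take $L=2$, $f(a)=a$, $\cU_\ell=\{2-\ell,\ldots,4\}$ and $(K_0,K_1)=(2,1)$.
Let each action be its own child, and add $1\in\Ch_0(4)$ and $0\in\Ch_1(2)$.
The only exact run retains $\{2,3\}$, then $\{2\}$, and returns $0$. However,
$\{1,2,4\}\in\mathfrak A_1^+$ has margin $-1$.
\end{remark}

\subsection{An elementary verification for the $M/M/1$ workload model}

In the model of \cite[Proposition~4.4]{NZ}, an action $a=(\mu,p)$ consists of
a capacity and a price. Jobs arrive in a Poisson stream of rate
$\lambda=\lambda(p)$ and bring independent $\operatorname{Exp}(1)$ amounts of
work. Given the action, these inputs are independent of the past. The
workload $W$ drains at speed $\mu$ while positive. A cycle ends just after
its $D$th arrival, and $X_t$ is the workload at that moment. After the
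search, let the queue continue under $\widehat a$. For a cycle of length $T$,
\[
G=\int_0^TW(s)\,ds+\mu T-pD,\qquad
f(a)=\frac{\lambda}{\mu-\lambda}+\mu-p\lambda.
\]
All actions satisfy $|p|\le P$ and
$0<\underline\lambda\le\lambda\le\overline\lambda<\underline\mu\le\mu
\le\overline\mu<\infty$.

\begin{proposition}[Verification by one arrival]
\label{prop:mm1}
Fix $0<\theta<1-\overline\lambda/\underline\mu$, put $\cV(w)=e^{\theta w}$,
and suppose that $\E\cV(X_0)\le v_0$. The procedure of
Section~\ref{sec:algorithm} satisfies \eqref{eq:representation} with
$g_a(w)=w^2/\{2(\mu-\lambda)\}$, and \textnormal{(S1)--(S5)} with $q=2$. If
$|A_0|+\cdots+|A_\ell|\le M_\ell$ for a deterministic integer $M_\ell$, and
$c_\ell=D/(2\overline\lambda)$, then
\begin{equation}
B_\ell^\circ(\varepsilon)\le\frac{M_\ell}{m_\ell}
\left\{\frac4D+
\frac{\bar v\,[2\kappa_U+32\kappa_g(\ell+1)^2]}{(\varepsilon c_\ell)^2}\right\}.
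\label{eq:mm1-bound}
\end{equation}
The constants $\bar v,\kappa_U,\kappa_g$ depend only on $D,P,\theta,v_0$ and
the rate bounds.
\end{proposition}

\begin{proof}
\emph{Representation.}
Start from workload $w$. The next job arrives after a time
$\tau\sim\operatorname{Exp}(\lambda)$, finds work $y=(w-\mu\tau)^+$, and
raises it to $w'=y+\zeta$, where $\zeta\sim\operatorname{Exp}(1)$. Let
$J=\int_0^\tau(w-\mu s)^+ds$. Then $y^2=w^2-2\mu J$, and
$\E y=\int_0^\infty\lambda e^{-\lambda s}(w-\mu s)^+ds=\lambda\E J$. Hence
\[
\E[(w')^2]=\E[y^2]+2\E y+2=w^2-2(\mu-\lambda)\E J+2,
\]
and so
\[
g_a(w)-\E g_a(w')=\E J-\frac1{\mu-\lambda}=\E[J+\mu\tau-p-f(a)\tau].
\]
Summing over the $D$ arrivals of a cycle shows that
$U:=G-f(a)T-g_a(w)+g_a(W(T))$ has mean zero, which is
\eqref{eq:representation}.

\emph{Drift and moments.}
Since $e^{\theta y}\le1+e^{\theta(w-\mu\tau)}$,
\[
\E\cV(w')\le\rho_1\cV(w)+\frac1{1-\theta},\qquad
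\rho_1:=\frac{\overline\lambda}
{(1-\theta)(\overline\lambda+\theta\underline\mu)}<1.
\]
Iterating $D$ times gives (S3), as in \cite{NZ}. Let $Y$ be the total work
that arrives in the cycle. Then $0\le W\le w+Y$ and
$|W(T)-w|\le\overline\mu T+Y$, so
$|U|\le\kappa(1+w)(1+T+Y)^2$ with $\kappa$ common to all actions. The Gamma
variables $T$ and $Y$ have uniformly bounded fourth moments. Thus $\E U^2$
and $g_a(w)^2$ are bounded by a fixed polynomial in $w$, and hence by a
multiple of $\cV(w)$. This gives (S4) and (S5).

\emph{Schedule and durations.}
The end of a stage is observed, and each stage adds at most one block per
action. So (S1) and (S2) hold with $r_\ell=M_\ell m_\ell$, $j_\ell=\ell+1$,
$\mathcal B_\ell=\{0,\ldots,r_\ell\}$ and $\Lambda_\ell=2r_\ell$.

The variables $\lambda(p_t)T_t/D-1$ are martingale differences of variance
$1/D$. Form $Z'$ from them as $Z$ was formed from $U_t$, so that
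$Z'_{\sigma_\ell}(a)=\lambda(p)S_\ell(a)/D-n_\ell(a)$. On $\mathcal E_\ell$,
some coordinate is below $-m_\ell/2$. Therefore \eqref{eq:energy}, applied
to $Z'$, gives
\[
\eta_\ell\le\frac{4\,\E\|Z'_{\sigma_\ell}\|^2}{m_\ell^2}
\le\frac{4r_\ell}{Dm_\ell^2}.
\]
Substitution in \eqref{eq:bound} proves \eqref{eq:mm1-bound}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What has been removed.}
On the search side, the original proof uses three arguments: counting at
automatic stages, perturbation of empirical order statistics at the other
pruning stages, and a comparison of minimizers at the last stage. One
misranked pair covers all three. On the statistical side, it builds a stopped
martingale for each action, bounds a maximum over actions and boundary
times, and combines separate tail estimates into a uniform error bound. Here
the score dominates every pair at once, so it does not matter that the
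offending pair depends on the data, and only the mean of the score is
computed. What remains of the original estimation argument is one
telescoping sum, \eqref{eq:telescope}, and one expansion of a square,
\eqref{eq:energy}.

\paragraph{The queueing example.}
The verification in \cite{NZ} uses the workload generator, a compensated
marked Poisson integral and its isometry, an exponential supermartingale for
the durations, and an enumeration of possible block boundaries.
Proposition~\ref{prop:mm1} uses none of these. Its duration and boundary
terms decay more slowly than theirs, but both complete bounds have order
$1/m_\ell$. The size of the master grid is absent from \eqref{eq:mm1-bound}:
if each parent has at most $h$ children, one may take
$M_\ell=|\cU_0|+h\sum_{i<\ell}K_i$.

\paragraph{Scope.}
As in the original theorem, \eqref{eq:representation} and (S1)--(S5) are
hypotheses that must be checked for each queueing model. We have not
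revisited the almost-sure results of \cite{NZ} for actions sampled forever;
neither proof of the retention theorem uses them.
Corollary~\ref{cor:exact} does not supersede the margin analysis at finite
budgets, because $\gamma$ can be much smaller than the guardian margins.

\section{Conclusion}

Top-$K$ refinement with positive guardian margins can fail only by inverting
a pair of well-separated actions. A single score per stage detects every
such inversion, and its mean follows directly from the moment hypotheses.
This proves the guardian-retention theorem of Nozohour Yazdi and Zhao in
full, with a smaller bound.

\begin{thebibliography}{99}

\bibitem{NZ}
M.~Nozohour Yazdi and Y.~Q. Zhao.
Direct sample-average learning for queueing control: Gradient-free Top-$K$
coarse-to-fine optimization. arXiv:2610.26653, 2026.

\bibitem{ABPST}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme.
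A trajectorial interpretation of Doob's martingale inequalities.
\emph{Annals of Applied Probability}, 23:1494--1505, 2013.

\bibitem{AFHN}
M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson.
Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.

\bibitem{ABM}
J.-Y. Audibert, S.~Bubeck, and R.~Munos.
Best arm identification in multi-armed bandits.
In \emph{Proceedings of the 23rd Conference on Learning Theory}, pages
41--53, 2010.

\bibitem{DHCZ}
G.~Dalal, A.~Hallak, G.~Chechik, and Y.~Ziser.
More test-time compute can hurt: Overestimation bias in LLM beam search.
arXiv:2603.15377, 2026.

\bibitem{Glynn}
P.~W. Glynn.
Poisson's equation for the recurrent $M/G/1$ queue.
\emph{Advances in Applied Probability}, 26:1044--1062, 1994.

\bibitem{GlynnMeyn}
P.~W. Glynn and S.~P. Meyn.
A Liapounov bound for solutions of the Poisson equation.
\emph{Annals of Probability}, 24:916--931, 1996.

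\bibitem{Gordin}
M.~I. Gordin.
The central limit theorem for stationary processes.
\emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

\bibitem{HHCCL}
Q.~He, Y.~Huang, Y.~Cheng, Y.~Chen, and Y.~Liang.
Provable test-time scaling for beam search in LLM reasoning.
arXiv:2609.38672, 2026.

\bibitem{Kingman}
J.~F.~C. Kingman.
Some inequalities for the queue $GI/G/1$.
\emph{Biometrika}, 49:315--324, 1962.

\end{thebibliography}

\end{document}
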